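# Partial Decoding at Sources and Capacity Results for the Multiple Access Channel with Feedback and Correlated Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive an achievable rate region for the three-node discrete memoryless multiple access channel with feedback and correlated sources (MACFCS). It contains the decode-forward region of Ong and Motani and, like theirs, depends on the sources only through three entropies. We then consider channels in which one source node hears nothing and the other hears a deterministic function of the first node's input. The channel to the destination is arbitrary. For these channels we prove that our region is the capacity region, meaning the closure of the set of positive entropy triples at which every source can be transmitted. On one family of channels, it exceeds full decoding at a source node, separate source and channel coding, and coding without feedback by a factor that tends to two.

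## 1 Introduction

Two sensors observe correlated data and must deliver them to one sink. Each may overhear part of what the other transmits. Ong and Motani [1] modelled this network as the MACFCS. Their main theorem gives conditions on three source entropies under which the data can be delivered. We ask for the best possible theorem of this kind.

Without feedback, Cover, El Gamal and Salehi [3] showed that source correlation can be carried into the channel inputs. Dueck [4] showed that their conditions are not necessary, and Padakandla [5] gave weaker ones. Feedback with independent messages was studied by Cover and Leung [6], Carleial [7], Willems [8], and Venkataramanan and Pradhan [9]. Permuter and Asnani [10] found the capacity region, with or without a common message, when each encoder overhears a deterministic function of the other's input.

With both feedback and correlation, the strategies of [1], [2] either require the source nodes to decode each other fully, or remove the correlation before channel coding. Amir and Steinberg [11] studied correlated sources when an encoder overhears the entire input of the other. Murin, Dabora and Gündüz [12] combined decode-forward with the mapping of [3] on the multiple access relay channel.

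We use the model of [1]. All alphabets are finite, and the channel is $p^*(y_1,y_2,y_3|x_1,x_2)$. The source is an i.i.d. sequence of pairs $(S_1,S_2)$. The input of node $l\in\{1,2\}$ at time $i$ is a function of $S_l^n$ and $Y_l^{i-1}$. After $m$ channel uses, the destination estimates $(S_1^n,S_2^n)$ from $Y_3^m$. A source is *transmissible* if there are codes with $m\to\infty$, $n/m\to1$ and vanishing error probability. Its *profile* is
$$(h_0,h_1,h_2)=\big(I(S_1;S_2),\,H(S_1|S_2),\,H(S_2|S_1)\big),$$
and we write $h=h_0+h_1+h_2=H(S_1,S_2)$. Logarithms are natural unless stated otherwise.

A triple in $(0,\infty)^3$ is *achievable* if every source with that profile is transmissible. The *capacity region* $\mathcal C$ is the closure of the set of achievable triples in $(0,\infty)^3$. No valid sufficient condition that depends only on the profile can admit a positive triple outside $\mathcal C$. A particular source with a profile outside $\mathcal C$ may still be transmissible.

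Our results have two main parts.

### 1.1 Partial Decoding at Sources

In Section 2, each source node decodes the other's source on a fraction of the positions, and the two sets of positions overlap as little as possible. Conveying one symbol $S_1$ to node 2 costs $h_1$, but it gives the nodes $h_0+h_1$ units of information to send cooperatively. Each overheard bit is therefore worth $1+h_0/h_1$ cooperative bits.

### 1.2 Converse Results

In Section 3, we show that this strategy attains $\mathcal C$ whenever $Y_1$ is constant and $Y_2=g(X_1)$. This is our main result. The converses for independent messages do not apply, because correlated sources leave the inputs dependent even given everything that has been overheard. We construct a source for which this remaining dependence is useless at every block length. To our knowledge, $\mathcal C$ was not previously known for these channels.

Section 4 adds an elementary characterization of $\mathcal C$ when node 2 knows the destination's output.

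## 2 Partial Decoding at Sources

Node $l$ conveys a part $K_l$ of its source to the other node $\bar l$. In the next block, the two nodes send $(K_1,K_2)$ together. The coding tools are the superposition and backward decoding of [8] and the source-dependent codewords of [3].

### 2.1 An Achievable Rate Region

For a distribution $p(u)p(v_1,x_1|u)p(v_2,x_2|u)p^*(y_1,y_2,y_3|x_1,x_2)$ and $l=1,2$, let
$$c_l=I(V_l;Y_{\bar l}|X_{\bar l},U),\qquad I_l=I(X_l;Y_3|X_{\bar l},V_l,U),\qquad I_3=I(X_1,X_2;Y_3|V_1,V_2,U).$$

**Theorem 1** *On any discrete memoryless three-node MACFCS, a source with $h_1,h_2>0$ is transmissible if, for some such distribution,*
$$h_l<I_l+c_l,\qquad l=1,2,\tag{1a}$$
$$h_1+h_2<I_3+c_1+c_2,\tag{1b}$$
$$h<I_3+\Big(1+\frac{h_0}{h_1}\Big)c_1+\Big(1+\frac{h_0}{h_2}\Big)c_2,\tag{1c}$$
$$h<I(X_1,X_2;Y_3).\tag{1d}$$

To recover Theorem 1 of [1], take $U=(W_0,W_1,W_2)$ in their notation and $V_l=X_l$. Then (1) reduces to $h_l<I(X_l;Y_{\bar l}|X_{\bar l},U)$ and (1d), which are among their conditions. Deleting the ratios $h_0/h_l$ from (1c) gives conditions that are met whenever Slepian–Wolf coding followed by Willems's generalized feedback code [8] succeeds.

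Theorem 1 follows from a statement that can also use the source distribution itself.

**Theorem 2** *Let $K_l$ be a function of $(S_l,T)$, and let the joint distribution be*
$$p(s_1,s_2)\,p(t,u)\prod_{l=1}^2 \big[p(v_l|k_l,u,t)\,p(x_l|v_l,s_l,u,t)\big]\;p^*(y_1,y_2,y_3|x_1,x_2),$$
*where $V_l$ determines $K_l$. The source is transmissible if, for $l=1,2$,*
$$H(K_l|S_{\bar l},T)<I(V_l;Y_{\bar l}|X_{\bar l},S_{\bar l},U,T),\tag{2a}$$
$$H(S_l|K_l,S_{\bar l},T)<I(X_l;Y_3|X_{\bar l},V_l,S_{\bar l},U,T),\tag{2b}$$
$$H(S_1,S_2|K_1,K_2,T)<I(X_1,X_2;Y_3|V_1,V_2,U,T),\tag{2c}$$
$$H(S_1,S_2)<I(X_1,X_2;Y_3|T).\tag{2d}$$
*An inequality whose left side is zero may be omitted.*

With $T$ constant and $V_l=K_l$ equal to the common part of the sources, these are the conditions of [3]. We prove Theorem 2 in the next subsection and then deduce Theorem 1.

### 2.2 Encoding and Decoding

We send $J$ source blocks of length $n$ in $J+1$ channel blocks, letting $n\to\infty$ and then $J\to\infty$. Write $S,K,V,X$ for the corresponding pairs. Typicality is as in [13], so typical sequences contain no letters of probability zero.

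The codebooks are generated independently for $b=1,\dots,J+1$. Every sequence is drawn letter by letter.

1. Draw $\mathbf t_b$ from $p(t)$. Together with source block $b$, it determines $\mathbf k_b=(\mathbf k_{1b},\mathbf k_{2b})$.
2. For each $\mathbf k'\in\mathcal K_1^n\times\mathcal K_2^n$, draw $\mathbf u_b(\mathbf k')$ from $p(u|t)$.
3. For each $\mathbf k'$ and $\mathbf k_l$, draw $\mathbf v_{lb}(\mathbf k_l|\mathbf k')$ from $p(v_l|k_l,u,t)$.
4. For each $\mathbf k'$ and $\mathbf s_l$, draw $\mathbf x_{lb}(\mathbf s_l|\mathbf k')$ from $p(x_l|v_l,s_l,u,t)$, using the $\mathbf k_l$ determined by $(\mathbf s_l,\mathbf t_b)$.

We also fix $\mathbf k_0$ and draw a dummy source block $J+1$. Both are part of the code and known to all nodes.

In block $b$, node $l$ transmits $\mathbf x_{lb}(\mathbf s_{lb}|\mathbf k_{b-1})$, using its estimate of the other node's part of $\mathbf k_{b-1}$.

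It suffices to bound the probability of a first error, so we analyze each step with all earlier estimates replaced by the true values. The true sequences are typical with probability tending to one. We bound the expected number of false candidates by the number of typical completions times the probability that the independent false codewords equal a given completion. Each bound has the form $e^{n(E+\delta)}$, with $\delta$ arbitrarily small, and we list the exponents $E$.

The decoding steps are as follows.

1. After block $b$, node $\bar l$ seeks the unique $\mathbf k_l$ whose codeword $\mathbf v_{lb}(\mathbf k_l|\mathbf k_{b-1})$ is jointly typical with $\mathbf t_b$, $\mathbf u_b(\mathbf k_{b-1})$, and its own source, input and output blocks. The exponent is
$$H(V_l|S_{\bar l},X_{\bar l},Y_{\bar l},U,T)-H(V_l|K_l,U,T).$$
This equals the left side of (2a) minus its right side.

2. The destination works backward from $b=J+1$. Knowing $\mathbf k_b$, it seeks the unique $(\mathbf k',\mathbf s_1,\mathbf s_2)$ consistent with $\mathbf k_b$ whose source blocks and codewords are jointly typical with $(\mathbf t_b,\mathbf y_{3b})$. It also requires $(\mathbf k',\mathbf t_{b-1},\mathbf y_{3,b-1})$ to be typical, or $\mathbf k'=\mathbf k_0$ if $b=1$. There are three kinds of false candidate.

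   - Only $\mathbf s_l$ is wrong. The exponent is $H(S_l,X_l|S_{\bar l},X_{\bar l},V,U,T,Y_3)-H(X_l|S_l,V_l,U,T)$, the difference of the two sides of (2b).
   - Both source blocks are wrong and $\mathbf k'$ is right. The exponent is $H(S,X|V,U,T,Y_3)-H(X|S,V,U,T)$, the difference of the two sides of (2c).
   - $\mathbf k'$ is wrong. Given $\mathbf t_b$, its codewords in block $b$ are independent of the observations in both blocks. The exponent is
$$H(K|Y_3,T)+H(S,U,V,X|K,Y_3,T)-H(U,V,X|S,T)=H(S)-I(X;Y_3|T).$$

All exponents are negative under (2). If the left side of an inequality is zero, no false candidate of the corresponding kind is typical. This proves Theorem 2. ∎

### 2.3 Choosing the Decoded Positions

Given $\alpha_1,\alpha_2\in[0,1]$, let $T$ be a random subset of $\{1,2\}$ with
$$\Pr(l\in T)=\alpha_l,\qquad \Pr(T=\emptyset)=(1-\alpha_1-\alpha_2)^+.$$
Let $K_l=S_l$ if $l\in T$, and let $K_l$ be a blank otherwise. Take the variables of Theorem 1 independent of $(S_1,S_2,T)$, and append $K_l$ to $V_l$. Then (2d) is (1d), and (2a)–(2c) become
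$$\alpha_lh_l<c_l,\qquad (1-\alpha_l)h_l<I_l,$$
$$(1-\alpha_1)h_1+(1-\alpha_2)h_2+(1-\alpha_1-\alpha_2)^+h_0<I_3.$$

Choose $\alpha_l=1$ if $c_l>h_l$, choose $\alpha_l=0$ if $c_l=0$, and otherwise choose $\alpha_l$ slightly below $c_l/h_l$. By (1a), each inequality in the first line holds or has left side zero.

If $c_l\le h_l$ for both $l$, the last inequality follows from (1b) and (1c). If some $\alpha_l=1$, its left side is $(1-\alpha_{\bar l})h_{\bar l}$, which is zero or less than $I_{\bar l}\le I_3$. This proves Theorem 1. ∎

## 3 One-Way Deterministic Feedback

In this section $Y_1$ is constant, $Y_2=Z=g(X_1)$, and $p^*(y_3|x_1,x_2)$ is arbitrary. This class includes one-sided partial or perfect cribbing, a noiseless link from node 1 to node 2, and the channel without feedback.

### 3.1 The Capacity Region

**Theorem 3** *For these channels, $\mathcal C$ is the set of positive triples satisfying*
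$$h_1\le H(Z|U)+I(X_1;Y_3|X_2,Z,U),\tag{3a}$$
$$h_2\le I(X_2;Y_3|X_1,U),\tag{3b}$$
$$h\le\Big(1+\frac{h_0}{h_1}\Big)H(Z|U)+I(X_1,X_2;Y_3|Z,U),\tag{3c}$$
$$h\le I(X_1,X_2;Y_3)\tag{3d}$$
*for some $p(u)p(x_1|u)p(x_2|u)$ with $|\mathcal U|\le|\mathcal X_1||\mathcal X_2|+3$.*

The cardinality bound loses nothing. By the support lemma [13], that many letters preserve $p(x_1,x_2)$ and the four conditional information terms in (3). In particular, the region is closed in $(0,\infty)^3$.

For achievability, multiply a triple satisfying (3) by any $\lambda\in(0,1)$, which makes the inequalities strict. Apply Theorem 1 with $V_1=Z$ and $V_2$ constant. Only (1b) needs checking. It follows from (1c) if $c_1\le h_1$, and from $h_2<I_2\le I_3$ otherwise.

We give an example next, and prove the converse in Sections 3.3 and 3.4.

### 3.2 Comparison with Earlier Strategies

In this subsection information is measured in bits. Fix an integer $s\ge3$. Let $X_1=(G_1,P_1,Z)$ and $X_2=(G_2,P_2)$, where $G_1,G_2,P_1$ have $s+1$ bits and $Z,P_2$ have one bit. The destination receives $(G,P_1,P_2)$. Here $G=G_1$ if $G_1=G_2$, and $G$ is uniform noise otherwise.

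Consider the profiles $\lambda(2s,2,1)$. Take $U=G_1=G_2$ uniform, and take $P_1,P_2,Z$ uniform and independent of everything else. The right sides of (3) are $s+2$, $1$, $2s+3$ and $2s+3$. Hence every $\lambda<1$ is achievable. Three classes of codes fall short.

1. *Full decoding at a source node.* Node 1 cannot decode $S_2$. Node 2 hears one bit per channel use, so it can decode $S_1$ only if $\lambda\le1/2$.

2. *Slepian–Wolf coding followed by any feedback code for independent messages.* By [10, Theorem 1], the sum rate is at most $H(Z|U)+I(X_1,X_2;Y_3|Z,U)$ for some $p(u)p(x_1|u)p(x_2|u)$. For independent $G_1,G_2$,
$$I(G_1,G_2;G)\le I(G_1;G|G_2)+I(G_2;G|G_1)\le2,$$
because, given one input, $G$ depends on the other only through the event $G_1=G_2$. Conditioning on $(P_1,P_2,Z,U)$ therefore gives $\lambda(2s+3)\le s+5$.

3. *Any joint source-channel code that ignores the feedback.* Apply Theorem 3 with $g$ constant, together with the same estimate. If $\lambda(2s+3)>s+4$, some source with this profile defeats all such codes.

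Thus, for every $\lambda$ with $(s+5)/(2s+3)<\lambda<1$, there is a source that Theorem 1 transmits and no code in these three classes does. The lower endpoint tends to $1/2$ as $s\to\infty$.

The second class includes the compress-forward strategy of [1]. We compare with that strategy and not with the formula in their Theorem 2, which is too large as printed. For $Y_3=X_1\oplus X_2$, uniform binary inputs, constant $U_l$ and $\tilde Y_l=X_l$, that formula admits $h$ close to two bits.

### 3.3 A Source with Unusable Correlation

Fix positive numbers $h_0',h_1',h_2'$. For a large integer $k$, put
$$M=\lceil e^{kh_0'}\rceil,\qquad N=\lceil e^{k(h_0'+h_1')}\rceil,\qquad D=\lceil e^{kh_2'}\rceil,\qquad \eta=k^{-2}.$$
Below, $C$ denotes constants that depend only on $h_0',h_1',h_2'$.

Node 1 observes $A\in[N]=\{1,\dots,N\}$. Node 2 observes
$$B=(R,\varphi(A,R)),$$
where the *seed* $R$ is uniform on $[D]$ and independent of $A$, and $\varphi:[N]\times[D]\to[M]$ is fixed. Let $\nu$ be the uniform distribution on $[D]\times[M]$. For $\Gamma\subseteq[D]\times[M]$, define
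$$\Lambda(\Gamma)=\{a:\Pr(B\in\Gamma|A=a)\ge\eta\}.$$

Random graphs are known to give pairs whose mutual information is hard to extract; see [14]. Lemma 1 is a standard expansion property, in the list-decoding form used in [15]. Lemma 3 is a common randomness bound of the type in [16]. The new steps are Lemmas 2 and 4, which control an arbitrarily long sequence of observations of $A$.

**Lemma 1** *For all large $k$, there is a $\varphi$ such that $|\Lambda(\Gamma)|\le2M\nu(\Gamma)/\eta$ whenever $\nu(\Gamma)\le e^{-4}\eta^2$.*

*Proof.* Choose the values of $\varphi$ independently and uniformly. Fix a size $t=|\Gamma|\ge1$ with $\mu=t/(DM)\le e^{-4}\eta^2$. Put $s=\lceil2t/(\eta D)\rceil$ and $x=\eta sD\ge2t$.

A violation gives $s$ values of $a$ for which at least $x$ of the pairs $(a,r)$ satisfy $(r,\varphi(a,r))\in\Gamma$. For fixed $\Gamma$ and fixed values of $a$, this count is a sum of independent indicators with mean $\mu x/\eta$. By the Chernoff bound, it reaches $x$ with probability at most $(e\mu/\eta)^x$.

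There are at most $(e/\mu)^t\le(e/\mu)^{x/2}$ choices of $\Gamma$. A violation of size $t$ therefore has probability at most
$$N^s\big(e^{3/2}\sqrt\mu/\eta\big)^x\le\big(Ne^{-\eta D/2}\big)^s.$$
For large $k$, the sum over $t$ is at most $DMNe^{-\eta D/2}$, which tends to zero. ∎

Fix such a $\varphi$. Let $A$ and finite random variables $F_1,\dots,F_m$ have any joint distribution, with $m\ge0$, and let $R$ be independent of $(A,F^m)$. For $0\le t\le m$, define
$$\pi_t(a)=\Pr(A=a|F^t),\qquad L_t(b)=\frac{\Pr(B=b|F^t)}{\nu(b)},\qquad w_t=\frac{M\pi_t(A)}{L_t(B)}.$$
We have $L_t\le M$. By Bayes' rule, $w_t$ is the posterior probability of the true value of $A$ given $(B,F^t)$. For $x\ge0$,
$$\Pr\big(L_0(B)\le e^{-x}\big)\le e^{-x},\qquad \Pr\big(\min_tN\pi_t(A)\le e^{-x}\big)\le e^{-x}.\tag{4}$$
The first bound follows by summing $\nu(b)L_0(b)$. For the second, stop $\pi_t(a)$ when it first falls to $e^{-x}/N$ or below, and sum over $a$.

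The next lemma says that the observations first reveal little about $B$. Then, from a time known to node 1, they leave node 2 little uncertainty about $A$.

**Lemma 2** *Let $\kappa=e^5k^6$. There is a time $\tau\in\{0,\dots,m,\infty\}$, with each event $\{\tau\le t\}$ determined by $(A,F^t)$, and an event $\mathcal G$ with $\Pr(\mathcal G^c)\le C/k$, such that on $\mathcal G$, for all $0\le t\le m$,*
$$L_t(B)\le\kappa\ \text{ if }t<\tau,\qquad w_t\ge1/\kappa\ \text{ if }t\ge\tau.$$

*Proof.* Let $\ell_0=\lceil\ln(e^4\eta^{-3})\rceil$. For each integer $\ell$ with $\ell_0\le\ell\le\ln M$, define
$$\Gamma_t^\ell=\{b:\max_{s\le t}L_s(b)\ge e^\ell\},\qquad \tau_\ell(a)=\min\{t:a\in\Lambda(\Gamma_t^\ell)\},\qquad \omega_\ell=\frac{\eta^3e^\ell}{2M},$$
with $\min\emptyset=\infty$. The sets $\Gamma_t^\ell$ increase with $t$. Each of the following events has probability at most $\eta$.

(i) *$\nu(\Gamma_m^\ell)>e^{-\ell}/\eta$.* Each $L_t(b)$ is a nonnegative martingale, and $\sum_b\nu(b)L_0(b)=1$. The maximal inequality gives $\mathbb E\,\nu(\Gamma_m^\ell)\le e^{-\ell}$. Now apply Markov's inequality.

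(ii) *$B\in\Gamma_t^\ell$ for some $t<\tau_\ell(A)$.* Condition on $(A,F^m)$ and take the largest $t\le m$ below $\tau_\ell(A)$, if there is one. Then $A\notin\Lambda(\Gamma_t^\ell)$, and $R$ is still uniform.

(iii) *$\sigma(A)\le m$, where $\sigma(a)$ is the first $t\ge\tau_\ell(a)$ with $\pi_t(a)<\omega_\ell$ and $\nu(\Gamma_t^\ell)\le e^{-\ell}/\eta$.* Every $a$ with $\sigma(a)\le m$ lies in $\Lambda(\Gamma_{t'}^\ell)$, where $t'$ is the last time at which $\nu(\Gamma_{t'}^\ell)\le e^{-\ell}/\eta$. Since $e^{-\ell}/\eta\le e^{-4}\eta^2$, Lemma 1 allows at most $2Me^{-\ell}/\eta^2$ such $a$. The event $\{\sigma(a)=t\}$ is determined by $F^t$, so
$$\Pr(\sigma(A)\le m)=\sum_{a,t}\mathbb E\big[\mathbf 1\{\sigma(a)=t\}\pi_t(a)\big]\le\omega_\ell\cdot2Me^{-\ell}/\eta^2=\eta.$$

Let $\mathcal G$ be the event that none of (i)–(iii) occurs for any $\ell$. Then $\Pr(\mathcal G^c)\le3\eta\ln M\le C/k$. Put $\tau=\tau_{\ell_0}(A)$, and suppose $\mathcal G$ occurs.

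If $t<\tau$, the absence of (ii) gives $L_t(B)<e^{\ell_0}\le\kappa$.

If $t\ge\tau$, let $\ell=\max\{\ell_0,\lfloor\ln L_t(B)\rfloor\}$. Then $t\ge\tau_\ell(A)$, either by the definition of $\tau$ or by the absence of (ii). The absence of (i) and (iii) gives $\pi_t(A)\ge\omega_\ell$. Since $L_t(B)<e^{\ell+1}$, we obtain $w_t\ge\eta^3/(2e)\ge1/\kappa$. ∎

Now let $(\mathbf A,\mathbf B)$ consist of $n$ independent copies $(A_j,B_j)$ with $A_j$ uniform, and put $\theta=\ln M/\ln N$.

**Lemma 3** *The profile of $(A_j,B_j)$ is $k(h_0',h_1',h_2')+O(\ln k)$. If $W$ is finite and $(W,\mathbf A)$ is independent of the seeds, then*
$$(1-\theta)\,I(\mathbf A;W)\le I(\mathbf A;W|\mathbf B)+nC\ln k.\tag{5}$$

*Proof.* First let $A$ have any distribution $\pi_0$, and use Lemma 2 with $m=0$. Put $y=\ln L_0(B)\le\theta\ln N$ and $x=\ln(N\pi_0(A))$.

On $\mathcal G$, either $y\le\ln\kappa$ or $y\le\ln\kappa+x-(1-\theta)\ln N$. In the second case, averaging the two upper bounds on $y$ with weights $\theta$ and $1-\theta$ gives $y\le\theta(x+\ln\kappa)$. Hence, always,
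$$y\le\theta x^++\ln\kappa+\mathbf 1_{\mathcal G^c}\ln M.$$
By (4), $\mathbb Ex^+\le\mathbb Ex+1$. Taking expectations,
$$\ln(DM)-H(B)\le\theta\,[\ln N-H(A)]+C\ln k.\tag{6}$$
For uniform $A$, this and $H(B|A)=\ln D$ give the profile.

Next apply (6) to $A_j$ conditioned on $(W,B^{j-1})$, and sum over $j$. Since $H(A_j|W,B^{j-1})\ge H(A_j|W,A^{j-1})$,
$$I(\mathbf B;W)\le n\ln(DM)-H(\mathbf B|W)\le\theta I(\mathbf A;W)+nC\ln k.$$
Finally, $I(\mathbf A;W)=I(\mathbf B;W)+I(\mathbf A;W|\mathbf B)$. ∎

The last lemma shows that node 1 can predict what node 2 believes about each new observation. The bound does not depend on $m$.

**Lemma 4** *Let $F_1,\dots,F_m$ be finite random variables such that $(\mathbf A,F^m)$ is independent of the seeds. Let $q_i(f)=\Pr(F_i=f|\mathbf B,F^{i-1})$. Then*
$$\sum_{i=1}^m\sum_f\mathbb E\operatorname{Var}\Big(\sqrt{q_i(f)}\,\Big|\,\mathbf A,F^{i-1}\Big)\le nC\ln k.\tag{7}$$

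*Proof.* We first treat $n=1$, allowing any distribution of $A$. Write $d(p,q)=\sum_f(\sqrt{p(f)}-\sqrt{q(f)})^2$. This is at most $2$, and at most the divergence $\mathrm{KL}(p\|q)$.

Let $p_i$ be the distribution of $F_i$ given $F^{i-1}$, and let $p_i^A$ be its distribution given $(A,F^{i-1})$. Predict $q_i$ by $p_i$ when $i\le\tau$, and by $p_i^A$ when $i>\tau$. This prediction is a function of $(A,F^{i-1})$. The left side of (7) is therefore at most
$$\mathbb E\sum_{i\le\min(\tau,m)}d(p_i,q_i)+\mathbb E\sum_{\tau<i\le m}d(p_i^A,q_i).\tag{8}$$

For the first sum, note that $\sum_f\sqrt{p_i(f)q_i(f)}=1-d(p_i,q_i)/2\le e^{-d(p_i,q_i)/2}$. Thus
$$\prod_{i\le t}\sqrt{\frac{p_i(F_i)}{q_i(F_i)}}\;e^{d(p_i,q_i)/2}$$
is a nonnegative supermartingale with respect to $(B,F^t)$, starting at one. Also $\prod_{i\le t}q_i(F_i)/p_i(F_i)=L_t(B)/L_0(B)$. By the maximal inequality, the nonnegative variable
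$$\Xi=\max_{0\le t\le m}\Big[\sum_{i\le t}d(p_i,q_i)-\ln\frac{L_t(B)}{L_0(B)}\Big]$$
satisfies $\Pr(\Xi\ge2x)\le e^{-x}$, so $\mathbb E\,\Xi\le2$.

If $\tau=0$, the first sum is empty. Otherwise take $t=\min(\tau-1,m)$, and bound the possible remaining term by $2$. By Lemma 2, the sum is at most
$$2+\Xi+\ln\kappa+\mathbf 1_{\mathcal G^c}\ln M+(-\ln L_0(B))^+.$$
By (4), its expectation is at most $C\ln k$.

For the second sum, $F_i$ has distribution $p_i^A$ given $(A,B,F^{i-1})$, and $w_i/w_{i-1}=p_i^A(F_i)/q_i(F_i)$. Bounding $d$ by the divergence and telescoping gives
$$\mathbb E\sum_{\tau<i\le m}d(p_i^A,q_i)\le\mathbb E\Big[\mathbf 1\{\tau\le m\}\ln\frac{w_m}{w_\tau}\Big]\le\ln\kappa+\Pr(\mathcal G^c)\ln N+1.$$
Here we used $w_m\le1$, Lemma 2 on $\mathcal G$, and $w_\tau\ge\pi_\tau(A)$ with (4) on $\mathcal G^c$. Hence (8) is at most $C\ln k$.

For general $n$, we use the Efron–Stein inequality [17, Theorem 3.1]. It states that a square-integrable function $\Phi$ of independent variables $B_1,\dots,B_n$ satisfies
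$$\operatorname{Var}\Phi\le\sum_j\mathbb E\operatorname{Var}(\Phi|\mathbf B_{-j}),$$
where $\mathbf B_{-j}$ omits $B_j$. Given $(\mathbf A,F^{i-1})$, the $B_j$ are independent. Apply the inequality under this conditioning, and then drop $\mathbf A_{-j}$ from the conditioning, which cannot decrease an expected conditional variance. The left side of (7) is at most
$$\sum_{j=1}^n\ \sum_{i,f}\mathbb E\operatorname{Var}\Big(\sqrt{q_i(f)}\,\Big|\,A_j,F^{i-1},\mathbf B_{-j}\Big).$$
Given $\mathbf B_{-j}$, the seed $R_j$ is uniform and independent of $(A_j,F^m)$. The case $n=1$ therefore bounds each inner sum by $C\ln k$. ∎

### 3.4 Proof of the Converse

Let $(h_0,h_1,h_2)$ be achievable. Fix $\lambda\in(0,1)$, and put $h_l'=\lambda h_l$ for $l=0,1,2$. Since the region (3) is closed, it suffices to show that $(h_0',h_1',h_2')$ lies in it.

**Step 1: a source with the prescribed profile.** Let the source pair be $(A_j,B_j)$ with probability $1/k$, and a pair of blanks otherwise. By Lemma 3, its profile tends to $(h_0',h_1',h_2')$. For large $k$, we can therefore append three independent variables, one common and two private, to make the profile exactly $(h_0,h_1,h_2)$. The resulting source is transmissible.

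By averaging, we can fix the appended sequences and a typical pattern of blanks while keeping the error probability vanishing. For each large $k$, this gives codes that send $(\mathbf A,\mathbf B)$ in $m$ channel uses, with $n/m\to1/k$. By Fano's inequality,
$$H(\mathbf A,\mathbf B|Y_3^m)=o(m).$$
In these codes, $X_1^m$ is a function of $\mathbf A$, and $X_{2i}$ is a function of $(\mathbf B,Z^{i-1})$.

**Step 2: the auxiliary variable.** Fix $\varepsilon\in(0,1)$. Using independent coins, let $\tilde X_i=X_{1i}$ with probability $\varepsilon$, and let $\tilde X_i$ be an erasure otherwise. Revealing a small random fraction of the variables is a device also used in [18]. Define
$$F_i=(Z_i,\tilde X_i),\qquad \beta_i(x)=\Pr(X_{1i}=x|\mathbf B,F^{i-1}),\qquad \gamma_i=\mathbb E[\beta_i|\mathbf A,F^{i-1}].$$
In Lemma 4 we have $q_i(g(x),x)=\varepsilon\beta_i(x)$. Squaring is 2-Lipschitz on $[0,1]$, so
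$$\frac1m\sum_i\mathbb E\|\beta_i-\gamma_i\|_2^2\le\frac{4nC\ln k}{\varepsilon m}.\tag{9}$$

Quantize probability vectors by $\psi(\beta)=(\lfloor\beta(x)/\varepsilon+\zeta_x\rfloor)_{x\in\mathcal X_1}$. For $\zeta$ uniform on $[0,1)^{\mathcal X_1}$, the probability that $\psi(\beta)\ne\psi(\gamma)$ is at most $\|\beta-\gamma\|_1/\varepsilon$. Put
$$U_i=\psi(\gamma_i),\qquad U_i'=\psi(\beta_i),$$
and fix a $\zeta$ for which $\sum_i\Pr(U_i\ne U_i')$ is at most its average.

Let $(U,U',X_1,X_2,Z,Y_3)$ be the variables at an independent, uniformly chosen time. Their alphabets do not depend on $k$ or $m$. By (9) and the Cauchy–Schwarz inequality,
$$\lim_{k\to\infty}\limsup_{m\to\infty}\Pr(U\ne U')=0.\tag{10}$$

Both $U_i'$ and $X_{2i}$ are functions of $(\mathbf B,F^{i-1})$. Hence the distributions of $X_1$ given $(u',x_2)$ and given $u'$ are both averages of vectors in the cell $\psi^{-1}(u')$. Whenever $p(u',x_2)>0$, it follows that
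$$|p(x_1|u',x_2)-p(x_1|u')|\le\varepsilon.\tag{11}$$

**Step 3: the rate bounds.** Let $W=(F^m,U^m)$, which is a function of $\mathbf A$ and the coins. Put $\xi=H_b(\varepsilon)+\varepsilon\ln|\mathcal X_1|$, where $H_b$ is the binary entropy, and put
$$c=H(Z|U')+H(U|U')+\xi.$$
Then
$$I(\mathbf A;W|\mathbf B)\le\sum_iH(F_i|\mathbf B,F^{i-1})+\sum_iH(U_i|U_i')\le mc.\tag{12}$$

Given $(\mathbf A,\mathbf B,W)$, the outputs $Y_{3i}$ are independent, with distributions $p^*(\cdot|X_{1i},X_{2i})$. Since $(\mathbf B,W)$ determines $(X_{2i},Z_i,U_i)$,
$$I(\mathbf A;Y_3^m|\mathbf B,W)\le\sum_i\big[H(Y_{3i}|X_{2i},Z_i,U_i)-H(Y_{3i}|X_{1i},X_{2i})\big]\le mI(X_1;Y_3|X_2,Z,U).$$
The same argument bounds $I(\mathbf B;Y_3^m|\mathbf A,W)$, $I(\mathbf A,\mathbf B;Y_3^m|W)$ and $I(\mathbf A,\mathbf B;Y_3^m)$. Now use Fano's inequality, (5), (12), and the identities
$$H(\mathbf B|\mathbf A)=H(\mathbf B|\mathbf A,W),\qquad H(\mathbf A,\mathbf B)=I(\mathbf A;W)+H(\mathbf A,\mathbf B|W).$$
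Up to terms that vanish as $m\to\infty$, we obtain
$$\begin{aligned}
\tfrac1mH(\mathbf A|\mathbf B)&\le c+I(X_1;Y_3|X_2,Z,U),\\
\tfrac1mH(\mathbf B|\mathbf A)&\le I(X_2;Y_3|X_1,U),\\
\tfrac1mH(\mathbf A,\mathbf B)&\le\frac{c+(n/m)C\ln k}{1-\theta}+I(X_1,X_2;Y_3|Z,U),\\
\tfrac1mH(\mathbf A,\mathbf B)&\le I(X_1,X_2;Y_3).
\end{aligned}$$

**Step 4: limits.** Keep $\varepsilon$ fixed. Let $m\to\infty$ and then $k\to\infty$, along subsequences on which the distribution of $(U,U',X_1,X_2)$ converges. By (10), $U=U'$ in the limit. Also $1/(1-\theta)\to1+h_0'/h_1'$. By Lemma 3, the triple $(h_0',h_1',h_2')$ satisfies (3) with $H(Z|U)+\xi$ in place of $H(Z|U)$, for a distribution that obeys (11).

Replace each $p(x_1,x_2|u)$ by the product of its marginals. By (11), this moves it by at most $\varepsilon|\mathcal X_1|$ in $\ell_1$. Each information term in (3) is either an average over $u$ of a fixed continuous function of $p(x_1,x_2|u)$, or a continuous function of $p(x_1,x_2)$. By uniform continuity, the terms change by amounts that vanish with $\varepsilon$, whatever the size of $\mathcal U$.

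Now reduce $\mathcal U$ by the support lemma and let $\varepsilon\to0$. By compactness, $(h_0',h_1',h_2')$ satisfies (3). This proves Theorem 3. ∎

## 4 Noiseless Feedback to a Source Node

If node 2 knows the destination's output, arbitrary correlation is at least as useful as a common message. The proof needs only Slepian–Wolf binning.

**Theorem 4** *Suppose that $Y_3$ is a function of $(X_2,Y_2)$, with $Y_1$ arbitrary. Then $\mathcal C$ is the set of positive triples $(R_0,R_1,R_2)$ in the capacity region of the same channel with a common message and two private messages.*

*Proof.* Take a channel code with rates $R_l>h_l$ for $l=0,1,2$. In block $b$, the private message of node $l$ is a random bin index of $\mathbf s_{lb}$. The common message is a second, independent bin index of $\mathbf s_{1,b-1}$. Use fresh binnings in each block and uniform dummy messages at the two ends. Averaged over the binnings, the three messages are independent and uniform.

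Node 2 runs the destination's decoder. Since $R_1>h_1$, it recovers $\mathbf s_{1b}$ and can form the next common message. The destination recovers $\mathbf s_{1b}$ because $R_0+R_1>H(S_1)$, and then $\mathbf s_{2b}$ because $R_2>h_2$.

Conversely, take $S_l=(E_0,E_l)$, where $E_0,E_1,E_2$ are independent with entropies $h_0,h_1,h_2$. Given their types, the three sequences are independent and uniform on their type classes. Some typical triple of types has vanishing conditional error probability. This yields channel codes with rates tending to $(h_0,h_1,h_2)$. ∎

## 5 Conclusion

Partial decoding at sources gives an achievable region for every discrete memoryless three-node MACFCS, and this region contains the decode-forward region of [1]. With one-way deterministic feedback, it is the capacity region: at every positive triple outside it, some source cannot be transmitted by any code.

We have not proved a converse for Theorem 1 when both nodes overhear each other partially. Signals from node 2 to node 1 make the seeds conditionally dependent, so the proof of Lemma 4 does not extend to that case.
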